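\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cbap}{{\sf CBA\textsuperscript{+}}}
\newcommand{\spcbap}{{\sf SP-CBA\textsuperscript{+}}}
\newcommand{\rmp}{{\sf RM\textsuperscript{+}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rb}{\bar\rho}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fast rates for the conic Blackwell algorithm with alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The saddle-point solver \spcbap{} of Grand-Cl\'ement and Kroer uses neither step sizes nor predictions, and in experiments it is much faster than its $O(1/\sqrt T)$ guarantee. We prove that on every bilinear problem over convex compact sets, the unmodified algorithm has duality gap $O(T^{-13/14}+\rho^2T^{-1/2})$. Here $\rho$ is the norm of a solution divided by the height of the cone used by the algorithm. The bound is non-asymptotic and dimension-free, and the exponent $13/14$ is optimal. For Gaussian $n\times n$ matrix games, $\rho^2=O(\log n/n)$ with high probability. Geometric payoff weights replace the first term by $\log T/T$ for the best running average, and one restart then gives the rate $O(\log T/T)$ on every matrix game. Finally, multiplying the height of the cone by $T^{1/6}$, with no other change, gives the worst-case rate $O(T^{-2/3})$ on all bilinear problems. The same rate holds, up to a logarithmic factor, on all smooth convex-concave problems.
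\end{abstract}

\section{Introduction}

We study the speed at which Blackwell approachability solves the saddle-point problem
\begin{equation}\label{eq:spp}
\min_{x\in\X}\max_{y\in\Y}F(x,y),
\end{equation}
for convex compact sets $\X,\Y$ in Euclidean spaces and a smooth convex-concave function $F$. We call the problem \emph{bilinear} if $F(x,y)$ equals $\ip{x}{Ay}$ plus an affine function. Matrix games, extensive-form games and the saddle-point form of Markov decision processes are bilinear. Accuracy is measured by
\[\gap(x,y)=\max_{y'\in\Y}F(x,y')-\min_{x'\in\X}F(x',y).\]

\paragraph{Blackwell approachability}
The Conic Blackwell Algorithm$^+$ (\cbap) of Grand-Cl\'ement and Kroer~\cite{GK} builds on~\cite{Blackwell,ABH}. It places the decision set at a height $\kappa$ above the origin, and projects a running sum of payoffs onto the cone generated by the lifted set. The solver \spcbap{} lets two copies of \cbap{} move in turn and averages their decisions with linear weights. The same recipe is used for regret matching$^+$ (\rmp) on the simplex~\cite{Tammelin}.

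The guarantee proved in~\cite{GK} is $O(1/\sqrt T)$. Yet in the experiments of that paper, \spcbap{} outperforms optimistic methods whose guarantee is $O(1/T)$. The bounds in~\cite{GK} also deteriorate when the height or the growth of the payoff weights is increased, so they give no reason to use either.

\paragraph{Alternation}
Burch et al.~\cite{Burch} showed that alternation preserves the rate of \rmp. Theorem 3.6 of~\cite{GK} shows that each alternating step of \cbap{} gains an explicit amount, but does not turn these gains into a faster rate. Li and Huang~\cite{LH} relate the corresponding gain of \rmp{} to the growth of its regret potential. They list as open whether dynamics of this type enjoy the benefits of alternation that are known for gradient methods. Numerically, alternating \rmp{} shows exponents near $0.74$~\cite{FKS} and near $1/2$~\cite{FGKLL} on some very small games, and is usually much faster on larger benchmarks.

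More is known when a step size is supplied. Unconstrained alternating gradient descent-ascent conserves a modified energy on bilinear games~\cite{BGP}. Alternating mirror descent attains $O(T^{-2/3})$ for sufficiently smooth regularizers~\cite{WTP}; see~\cite{Hait,NK} for extensions and improvements. Projected alternating gradient descent-ascent attains $O(1/T)$ on matrix games with a suitable step size~\cite{Nan}. These results do not cover \cbap, whose implicit step size is generated by its own trajectory and can be far outside the stable range.

\subsection{Our Contributions}
Let $\rho$ be the Euclidean norm of a saddle point, measured in units of the height of the cone.
\begin{itemize}
\item \textit{A fast rate for unmodified \spcbap.} On every bilinear problem the gap is $O(T^{-13/14}+\rho^2T^{-1/2})$ (Theorem~\ref{th:main}). We assume no uniqueness, interiority, curvature or polyhedrality. The exponent $13/14$ cannot be improved (Proposition~\ref{prop:tight}). For general smooth objectives we obtain the exponent $5/6$, up to a logarithmic factor (Theorem~\ref{th:smooth}).

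\item \textit{Large games.} A simplex has radius one, whereas a spread-out mixed strategy is a short vector. The slow term is therefore small on large games with spread-out equilibria. For Gaussian $n\times n$ games, the fast term dominates for the first $(n/\log n)^{7/3}$ iterations (Corollary~\ref{cor:random}).

\item \textit{Payoff weights.} With geometric payoff weights, the best running average has gap $O(\log T/T+\rho^2\sqrt{\log T/T})$ (Theorem~\ref{th:weights}). After a single restart this is $O(\log T/T)$ on every bilinear problem over polytopes (Corollary~\ref{cor:restart}).

\item \textit{Worst-case acceleration.} If the height is multiplied by $T^{1/6}$, then \spcbap{} has gap $O(T^{-2/3})$ uniformly over all bilinear problems (Corollary~\ref{cor:tall}). This choice uses no information about $F$.
\end{itemize}

The analysis starts from the observation that a step of \cbap{} is a projected gradient step combined with a pull toward the origin, much as in Halpern's iteration~\cite{Halpern}. The gain from alternation cancels the leading term of Blackwell's regret bound. The pull then damps the oscillations of the iterates until their size is of order $\rho$. We determine the exponent of this damping. We borrow the idea of a modified energy from~\cite{BGP,WTP}, and the monotonicity of the norm of the aggregate payoff is the analogue of a property of \rmp{} used in~\cite{ZAS}.

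Methods that use predictions or extra gradients already attain $O(1/T)$ in the worst case~\cite{Nemirovski}, including parameter-free variants of regret matching~\cite{ZAS,NAZS,SK}. We do not improve on their rate. Our results improve the guarantee of the existing prediction-free algorithm. They require the height to be at least the radius of the decision set, and so they do not apply to \rmp. We have not optimized the constants, and we do not prove that the term $\rho^2T^{-1/2}$ is necessary.

\section{Repeated game framework and the conic Blackwell algorithm}\label{sec:setup}

\paragraph{The algorithm}
Fix positive heights $\kappa_x\ge\max_{x\in\X}\|x\|$ and $\kappa_y\ge\max_{y\in\Y}\|y\|$. The \emph{standard heights}, used in~\cite{GK}, are those for which equality holds. Let $\C=\mathrm{cone}(\{\kappa_x\}\times\X)$ and $\C'=\mathrm{cone}(\{\kappa_y\}\times\Y)$, and let $\pi$ denote Euclidean projection. Start from any $(x_1,y_1)\in\X\times\Y$ and from $u_1=w_1=0$. Given payoff weights $\omega_t>0$, \cbap{} with alternation computes
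\begin{equation}\label{eq:alg}
\begin{aligned}
u_{t+1}&=\pi_{\C}\big(u_t+\omega_t(\ip{f_t}{x_t}/\kappa_x,\,-f_t)\big), & f_t&=\nabla_xF(x_t,y_t),\\
w_{t+1}&=\pi_{\C'}\big(w_t+\omega_t(\ip{g_t}{y_t}/\kappa_y,\,-g_t)\big), & g_t&=-\nabla_yF(x_{t+1},y_t).
\end{aligned}
\end{equation}
The decisions are defined by $u_t=\alpha_t(\kappa_x,x_t)$ and $w_t=\beta_t(\kappa_y,y_t)$. A player whose aggregate payoff is zero keeps its initial decision. Given decision weights $\theta_t$, the output is
\[(\bar x_T,\bar y_T)=\frac{\sum_{t=1}^T\theta_t(x_{t+1},y_t)}{\sum_{t=1}^T\theta_t}.\]
The algorithm \spcbap{} is the case $\omega_t=1$, $\theta_t=t$. Our proofs apply equally to $\theta_t=t+1$.

\paragraph{Normalization}
Replacing $x$ by $x/\kappa_x$ leaves $\C$ unchanged and multiplies the first player's payoffs by $\kappa_x$. It therefore only rescales the run, and the same is true for $y$. We work in these coordinates, so that $\kappa_x=\kappa_y=1$. Three numbers describe the problem in these coordinates.
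\begin{itemize}
\item The gradient $\nabla F$ is $L$-Lipschitz on $\X\times\Y$ and has norm at most $L$ there.
\item Both $\X$ and $\Y$ lie in the ball of radius $D\le1$ around the origin.
\item $z^*=(x^*,y^*)$ is any saddle point, and $\rho=\|z^*\|\le\sqrt2D$.
\end{itemize}
The algorithm knows neither $L$ nor $\rho$. The letter $C$ denotes absolute constants, and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

\section{Convergence bounds for \cbap{} with alternation}

\subsection{Bounds for \spcbap}

Our main result concerns the algorithm as it is run in~\cite{GK}.

\begin{theorem}\label{th:main}
If the problem is bilinear, then for every $T\ge1$ the output of \spcbap{} satisfies
\[\gap(\bar x_T,\bar y_T)\le CL\left(\frac{D\rho^2}{\sqrt T}+\frac{D}{T^{13/14}}+\frac1T\right).\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The next proposition, proved in Appendix~\ref{app:tight}, shows that the middle exponent is exact.

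\begin{proposition}\label{prop:tight}
Let $\X=\Y=[-1,1]$, $F(x,y)=xy$ and $x_1=y_1=1$, so that $\rho=0$. With the standard heights, \spcbap{} satisfies $\limsup_{T\to\infty}T^{13/14}\gap(\bar x_T,\bar y_T)>0$.
\end{proposition}

A weaker bound holds without bilinearity. It covers, for instance, the distributionally robust logistic regression problem of~\cite{GK}. Let $\mu$ be the smallest nonzero number among $L$ and the norms $\|u_t\|,\|w_t\|$ for $t\le T+1$. These norms are nondecreasing, so only each player's first nonzero aggregate payoff matters.

\begin{theorem}\label{th:smooth}
Let $F$ be smooth and convex-concave, and let $\Lambda=\log(eTL/\mu)$. The output of \spcbap{} satisfies
\[\gap(\bar x_T,\bar y_T)\le CL\left(\frac{D\rho^2}{\sqrt T}+\frac{D\Lambda^{2/3}}{T^{5/6}}+\frac{\Lambda}{T}\right).\]
\end{theorem}

The proof is in Appendix~\ref{app:smooth}.

\subsection{Improved bounds using payoff weights}

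Increasing weights remove the obstruction in Proposition~\ref{prop:tight}.

\begin{theorem}\label{th:weights}
Suppose that the problem is bilinear and $T\ge2$. Run \eqref{eq:alg} with $\omega_t=\theta_t=T^{t/T}$. Then
\[\min_{1\le t\le T}\gap(\bar x_t,\bar y_t)\le CL\left(\frac{\log T}{T}+\rho^2\sqrt{\frac{\log T}{T}}\right).\]
\end{theorem}

The gap of a running average is computed from running sums of the gradients by one linear optimization per player. The best average can thus be selected without knowing $L$ or $\rho$.

\section{Analysis of the aggregate payoffs}\label{sec:analysis}

The decisions are invariant under $F\mapsto cF+c'$ with $c>0$, so we assume that $L=1$ and $F(z^*)=0$. We treat both weighting schemes together by taking
\[\omega_t=\lambda^t,\qquad\lambda=e^{\varepsilon},\qquad0\le\varepsilon\le1/2.\]
For any sequence we write $\Delta\xi_t=\xi_{t+1}-\xi_t$. Within a single iteration we often drop the index $t$ and write $\xi_+$ for $\xi_{t+1}$. Put $[x]=(1,x)$ and
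\[a_t=\|u_t\|,\quad b_t=\|w_t\|,\quad s_t=a_t+b_t,\quad z_t=(x_t,y_t),\quad\delta_t=\|z_t\|,\quad F_t=F(z_t).\]
Note that $|F_t|\le\delta_t+\rho\lesssim1$. For the first player define
\begin{gather*}
v_t=\omega_t(\ip{f_t}{x_t},-f_t),\qquad p_t=(\tilde p_t,\hat p_t)=\Delta u_t,\qquad\nu_t=v_t-p_t,\qquad N_t=\|[x_t]\|\in[1,\sqrt2],\\
I_t=\omega_t\ip{f_t}{x_t-x_{t+1}},\qquad c_t=-\ip{\nu_t}{[x_t]},\qquad r_t=\frac{(\Delta a_t)^2+\alpha_tc_t}{2\alpha_{t+1}},
\end{gather*}
with $0/0=0$. Here $\tilde p_t$ is the first coordinate of $p_t$. Primed letters denote the same quantities for the second player.

We have $a_t=\alpha_tN_t$ and $\ip{v_t}{[x]}=\omega_t\ip{f_t}{x_t-x}$. By Moreau's decomposition, $\nu_t$ lies in the polar cone $\C^\circ$ and is orthogonal to $u_{t+1}$. In particular $c_t\ge0$. The number $I_t$ is the gain from alternation studied in~\cite{GK}, and $c_t$ measures the effect of the constraints.

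\subsection{An energy identity}

We use the following facts about a single player. They hold for the second player as well, and are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $\Delta(a^2)=\|p\|^2+2\alpha c=2\ip vp-\|p\|^2\le2\omega^2$. Hence $0\le\Delta a\le\|p\|\le\sqrt2\omega$.
\item $I=2N_+\Delta a-2r$. Moreover $\Delta a/2\le I\le3\Delta a$ and $0\le r\le2\Delta a$.
\item $\Delta\alpha=c-\ip{\hat p}{x}$ and $\alpha_+\Delta x=\hat p-\tilde p\,x$. Hence $\|\Delta x\|\le NN_+\|p\|/a_+$.
\item For $t\ge2$, let $k_t=v_t-\lambda v_{t-1}$ and $j_t=\nu_t-\lambda\nu_{t-1}$. Then $\|k_t\|\lesssim\omega_t(\|\Delta z_{t-1}\|+\|\Delta z_t\|)$, and
\begin{align}
2\alpha_tc_t+\|j_t\|^2+\|p_t\|^2&\le\lambda^2\|p_{t-1}\|^2+2\lambda\ip{p_{t-1}}{k_t}+\|k_t\|^2,\label{eq:second}\\
\ip{p_{t-1}}{k_t}&=-\alpha_{t-1}\omega_t\ip{f_t-f_{t-1}}{\Delta x_{t-1}}-\lambda I_{t-1}\Delta\alpha_{t-1}.\label{eq:pk}
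\end{align}
\end{enumerate}
\end{lemma}

Let $\iota=0$ for bilinear problems and $\iota=1$ otherwise. Define the energy and the accumulated error by
\[\Phi_t(x,y)=a_t-\ip{u_t}{[x]}+b_t-\ip{w_t}{[y]},\qquad R_t=\sum_{\tau<t}\big(r_\tau+r'_\tau+\iota\,\omega_\tau\|\Delta z_\tau\|^2\big).\]

\begin{lemma}\label{lem:energy}
For all $(x,y)\in\X\times\Y$,
\begin{multline}\label{eq:energy}
\omega_t\big(F(x_{t+1},y)-F(x,y_t)\big)-\ip{\nu_t}{[x]}-\ip{\nu'_t}{[y]}\\
\le-\Delta\Phi_t(x,y)-(N_+-1)\Delta a-(N'_+-1)\Delta b+r+r'+\tfrac12\omega\Delta F+\iota\,\omega\|\Delta z\|^2,
\end{multline}
with equality for bilinear problems. Moreover:
\begin{enumerate}
\item If $\theta_t=\omega_t$, then $\gap(\bar x_T,\bar y_T)\lesssim(Ds_{T+1}\delta_{T+1}+R_{T+1}+\omega_T)/\sum_{t\le T}\omega_t$.
\item For \spcbap, $\gap(\bar x_T,\bar y_T)\lesssim(D\max_{t\le T+1}s_t\delta_t+R_{T+1}+1)/T$.
\item $\min(\alpha_t,\beta_t)\,\delta_t^2\lesssim R_t+\omega_t+\rho^2s_t$.
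\item $|\sum_{\tau<t}(I_\tau-I'_\tau)|\lesssim\omega_t+\iota R_t$, and so $\max(a_t,b_t)\le6\min(a_t,b_t)+C(\omega_t+\iota R_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_t=F(x_{t+1},y_t)$. Convexity and concavity give
\[\omega_t\big(F(x_{t+1},y)-F(x,y_t)\big)\le\ip{v_t}{[x]}+\ip{v'_t}{[y]}+\omega_t(G_t-F_t),\]
with equality for bilinear problems. By smoothness,
\begin{equation}\label{eq:gain}
|\omega_t(F_t-G_t)-I_t|\le\tfrac12\iota\,\omega_t\|\Delta x_t\|^2,\qquad|\omega_t(F_{t+1}-G_t)-I'_t|\le\tfrac12\iota\,\omega_t\|\Delta y_t\|^2.
\end{equation}
Write $G_t-F_t=\frac12(G_t-F_t)+\frac12(G_t-F_{t+1})+\frac12\Delta F_t$. Substituting $v=p+\nu$ and $I/2=N_+\Delta a-r$, and likewise for the second player, gives \eqref{eq:energy}.

We have $\Phi_1=0$ and
\begin{equation}\label{eq:Phi}
\Phi_t(x,y)=\alpha_t(N_t-1-\ip{x_t}{x})+\beta_t(N'_t-1-\ip{y_t}{y}),\qquad\tfrac13\|x_t\|^2\le N_t-1\le\tfrac12\|x_t\|^2.
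\end{equation}
Thus $|\Phi_t(x,y)|\le2Ds_t\delta_t$. Summation by parts gives $|\sum_{\tau\le t}\omega_\tau\Delta F_\tau|\lesssim\omega_t$. The terms of \eqref{eq:energy} containing $\nu$, $\nu'$, $N_+-1$ and $N'_+-1$ have favorable signs and can be dropped. Summing \eqref{eq:energy} and applying Jensen's inequality proves Statement 1. Multiplying by $t$ before summing by parts proves Statement 2.

At $(x,y)=z^*$ the left side of \eqref{eq:energy} is nonnegative, so $\Phi_t(z^*)\le R_t+C\omega_t$. By \eqref{eq:Phi} we also have $\Phi_t(z^*)\ge\frac16\min(\alpha_t,\beta_t)\delta_t^2-\frac32\rho^2s_t$. This proves Statement 3. Statement 4 follows from \eqref{eq:gain} and $a_t/2\le\sum_{\tau<t}I_\tau\le3a_t$.
\end{proof}

The usual Blackwell analysis bounds the gap by a multiple of $s_T/T$. Lemma~\ref{lem:energy} replaces $s_t$ by $Ds_t\delta_t$. The next lemma shows that short iterates also slow down the growth of $s_t$.

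\begin{lemma}\label{lem:growth}
Suppose that $\rho+\delta_\tau\le\psi$ for every $\tau\le t$ with $s_\tau\ge s_t/4$. Then
\[s_t\lesssim\omega_t+\psi\Big(\sum_{\tau<t}\omega_\tau^2\Big)^{1/2}.\]
\end{lemma}

\begin{proof}
We may assume that $s_t\ge12\omega_t$. Let $S$ be the last time with $s_S\le s_t/2$. Since $\Delta s\le3\omega$, we have $s_S\ge s_t/4$. Put $f^*=\nabla_xF(z^*)$ and $v^*=(\ip{f^*}{x^*},-f^*)$. For $S\le\tau<t$ we have $\|v_\tau-\omega_\tau v^*\|\lesssim\omega_\tau\psi$, and hence
\[\Delta(a_\tau^2)=2\ip{v_\tau}{p_\tau}-\|p_\tau\|^2\le C\omega_\tau^2\psi^2+2\omega_\tau\ip{v^*}{\Delta u_\tau}.\]
By summation by parts, the last term sums to $O(\omega_ts_t)$. The same argument applies to the second player. Therefore
\[s_t^2/4\le a_t^2+b_t^2-a_S^2-b_S^2\lesssim\psi^2\sum_{\tau<t}\omega_\tau^2+\omega_ts_t.\qedhere\]
\end{proof}

\subsection{Controlling the projections}

For the rest of this section the problem is bilinear. By \eqref{eq:gain}, $\omega\Delta F=I'-I$. Put
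\[h_t=\omega_t/s_t\in(0,\infty],\qquad\rb=\rho+\sqrt\varepsilon,\qquad\sigma_t=s_{t+1}-s_{t-1}.\]
The number $h_t$ plays the role of a step size. We call $t$ \emph{stable} if $h_t\le h_0$, where $h_0$ is a small absolute constant.

Let $t$ be stable. By Statement 4 of Lemma~\ref{lem:energy}, the numbers $a,b,\alpha,\beta,s$ at times $t-1$, $t$ and $t+1$ are all $\asymp s_t$. For $\tau\in\{t-1,t\}$, Lemma~\ref{lem:basic} then gives
\begin{equation}\label{eq:small}
\sigma_t\lesssim h_t^2s_t,\qquad\frac{\|p_\tau\|^2}{s_t}+s_t\|\Delta z_\tau\|^2+c_\tau+I_\tau\lesssim\Delta s_\tau,\qquad\frac{|\Delta\alpha_\tau|}{s_t}\lesssim h_t^2+h_t\delta_t,
\end{equation}
and likewise for the second player. In particular $\|\Delta z_\tau\|\lesssim h_t$ and
\begin{equation}\label{eq:rc}
r_t+r'_t\lesssim c_t+c'_t+h_t^2\Delta s_t.
\end{equation}
These constants do not depend on $h_0$ once it is small enough.

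For a stable $t$, let $t_0$ be the smallest time such that all times in $[t_0,t]$ are stable. Since $t_0-1$ is not stable, $s_{t_0}\asymp\omega_{t_0}$. The intervals $[s_{\tau-1},s_{\tau+1})$ cover each point at most twice, and their endpoints are comparable when $\tau$ is stable. We can therefore bound sums $\sum_\tau\zeta(s_\tau)\sigma_\tau$ over stable times by $C\int\zeta(s)\,ds$, for the functions $\zeta$ of polynomial growth or decay used below.

The errors $c_t$ have an unfavorable sign in \eqref{eq:energy}. The following lemma shows that they nearly telescope, whatever the decision sets are.

\begin{lemma}\label{lem:cross}
Let $K_t=\|p_{t-1}\|^2/\alpha_{t-1}+\|p'_{t-1}\|^2/\beta_{t-1}$. At every stable time, $0\le K\lesssim h^2s$ and
\[c+c'+\Delta K\le C(\varepsilon+h^2+h\delta)\sigma.\]
\end{lemma}

\begin{proof}
The bound on $K$ follows from \eqref{eq:small}. Divide \eqref{eq:second} by $\alpha_{t-1}$, divide the second player's inequality by $\beta_{t-1}$, and add. We use \eqref{eq:pk} with
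\[f_t-f_{t-1}=A\Delta y_{t-1},\qquad g_t-g_{t-1}=-A^\top\Delta x_t.\]
By \eqref{eq:small}, each of the terms
\[\frac{(\lambda^2-1)\|p_{t-1}\|^2}{\alpha_{t-1}},\qquad\frac{\|p_t\|^2}{\alpha_{t-1}}-\frac{\|p_t\|^2}{\alpha_t},\qquad\frac{I_{t-1}\Delta\alpha_{t-1}}{\alpha_{t-1}},\qquad\frac{\|k_t\|^2}{\alpha_{t-1}}\]
is $O((\varepsilon+h^2+h\delta)\sigma)$, as are their primed versions. Also $2\alpha_t\ge\alpha_{t-1}$ and $2\beta_t\ge\beta_{t-1}$. We obtain
\[c+c'+\Delta K+\frac{\|j_t\|^2}{\alpha_{t-1}}\le2\lambda\omega_t\ip{\Delta x_t-\Delta x_{t-1}}{A\Delta y_{t-1}}+C(\varepsilon+h^2+h\delta)\sigma.\]
Since $p_t-p_{t-1}=k_t-j_t+(\lambda-1)p_{t-1}$, Statement 3 of Lemma~\ref{lem:basic} gives
\[\|\Delta x_t-\Delta x_{t-1}\|\lesssim\frac{\|p_t-p_{t-1}\|+h\|p_{t-1}\|}{s}\lesssim\frac{\|j_t\|}{s}+(h+\varepsilon)\sqrt{\sigma/s}.\]
Moreover $\omega_t\|A\Delta y_{t-1}\|\lesssim h\sqrt{s\sigma}$. The inner product term is thus at most
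\[Ch\|j_t\|\sqrt{\sigma/s}+Ch(h+\varepsilon)\sigma\le\frac{\|j_t\|^2}{\alpha_{t-1}}+C(h^2+\varepsilon)\sigma.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:crude}
For every $t$,
\[R_t\lesssim\omega_t+\rb^2s_t,\qquad\delta_t^2\lesssim\rb^2+h_t,\qquad|a_t-b_t|\lesssim\rb^2s_t+\sqrt{\omega_ts_t}.\]
\end{lemma}

\begin{proof}
If $t$ is not stable, then $R_t\le2s_t\lesssim\omega_t$ and all three claims are immediate. Let $t$ be stable and put $B=R_t+\omega_t$. We have $R_{t_0}+K_{t_0}\lesssim s_{t_0}\les\omega_t$, so \eqref{eq:rc} and Lemma~\ref{lem:cross} give
\[B\lesssim\omega_t+\sum_{t_0\le\tau<t}(\varepsilon+h_\tau^2+h_\tau\delta_\tau)\sigma_\tau.\]
For these $\tau$, Statement 3 of Lemma~\ref{lem:energy} gives $\delta_\tau\lesssim\rho+\sqrt{B/s_\tau}$. Since $h_\tau\lesssim\omega_t/(\omega_t+s_\tau)$, comparison with integrals gives
\[\sum_\tau h_\tau^2\sigma_\tau\lesssim\omega_t,\qquad\sum_\tau h_\tau s_\tau^{-1/2}\sigma_\tau\lesssim\sqrt{\omega_t}.\]
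Using $h\rho\le h^2+\rho^2$, we get $B\lesssim\omega_t+\rb^2s_t+\sqrt{B\omega_t}$. This proves the first claim. The second follows from Statement 3 of Lemma~\ref{lem:energy}.

For the third claim, sum the identity
\[\Delta a-\Delta b=\tfrac12(I-I')+r-r'-(N_+-1)\Delta a+(N'_+-1)\Delta b\]
over $\tau<t$. The terms $\frac12(I-I')$ contribute $O(\omega_t)$, and the terms $r-r'$ contribute $O(R_t)$. As $\delta$ is bounded, the second claim implies $\delta_{\tau+1}^2\lesssim\rb^2+\sqrt{\omega_t/s_{\tau+1}}$. The remaining terms therefore contribute $O(\rb^2s_t+\sqrt{\omega_ts_t})$. Finally, $\omega_t\le\sqrt{\omega_ts_t}$ at a stable time.
\end{proof}

\subsection{Damping of the iterates}

We have not yet used the negative terms of \eqref{eq:energy}. To leading order they equal $-Q/2$, where
\[Q_t=\|x_t\|^2\Delta a_t+\|y_t\|^2\Delta b_t.\]
At a single iteration $Q$ can be much smaller than $\delta^2\Delta s$, because a player may move fastest when it is near the origin. We show that $Q\ge\delta^2\Delta s/4$ up to a telescoping term and small errors. The factor $1/4$ determines the exponent $13/14$.

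\begin{proposition}\label{prop:damping}
At every stable time $t$,
\[s_t^{3/4}\delta_t\lesssim\rb\,s_t^{3/4}+\omega_{t_0}^{3/4}+\sum_{t_0\le\tau<t}s_\tau^{-1/4}(h_\tau\sigma_\tau+\Delta\omega_\tau).\]
\end{proposition}

\begin{proof}
The proof has three steps. In the first two we fix a stable time and write
\[\varphi=\rb+h,\qquad\eta=\varphi(\delta+\varphi).\]
By Lemma~\ref{lem:crude},
\begin{equation}\label{eq:absorb}
\delta^4\lesssim\eta,\qquad\frac{|a-b|\,\delta^2}{s}\lesssim\delta(\rb+\sqrt h)(\rb^2+\sqrt h)\lesssim\eta.
\end{equation}
Let $d$ be the left side of \eqref{eq:energy} at $z^*$. It is the sum of the four nonnegative numbers
\[\omega F(x_+,y^*),\qquad-\omega F(x^*,y),\qquad-\ip{\nu}{[x^*]},\qquad-\ip{\nu'}{[y^*]}.\]
We have $N_+-1=\|x\|^2/2+O(\eta)$ and $|F_+|\lesssim\delta+\varphi$. Hence \eqref{eq:energy} and \eqref{eq:rc} give
\begin{equation}\label{eq:descent}
\Delta\big(\Phi(z^*)-\tfrac12\omega F\big)\le-d-\tfrac12Q+C\big(\eta\Delta s+c+c'+(\delta+\varphi)\Delta\omega\big).
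\end{equation}

\emph{Step 1: a lower bound on $Q$.} Let $q=\|x\|^2-\|y\|^2$ and $\chi=\omega Fq$. Then
\begin{equation}\label{eq:chi}
\Delta\chi=q_+\omega\Delta F+\omega F\Delta q+F_+q_+\Delta\omega.
\end{equation}
For the first term we use $q_+=q+O(\eta)$ and
\[\omega\Delta F=I'-I=2(\Delta b-\Delta a)+O\big((\delta^2+h^2)\Delta s+c+c'\big).\]
Since $q(\Delta b-\Delta a)=\delta^2\Delta s-2Q$, we obtain
\[q_+\omega\Delta F=2\delta^2\Delta s-4Q+O(\eta\Delta s+c+c').\]

For the second term, recall that $\ip{p}{[x]}=c$. Therefore
\[\omega\big(F_t-F(x^*,y)\big)=\ip{v}{[x^*]}=c+\ip{\hat p}{x^*-x}+\ip{\nu}{[x^*]}.\]
The second player has the same identity with left side $\omega(F(x_+,y^*)-G_t)$, and $\omega G_t=\omega F_t-I$. It follows that
\[\omega|F|\le(\|x\|+\rho)\|p\|+c+d,\qquad\omega|F|\le(\|y\|+\rho)\|p'\|+c'+d+I.\]
Multiply the first inequality by $|\Delta(\|x\|^2)|\le(2\|x\|+\|\Delta x\|)\|\Delta x\|$, and the second by the corresponding bound for $y$. We have $\|\Delta x\|\lesssim h$, and Lemma~\ref{lem:basic} gives
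\[\|p\|\,\|\Delta x\|\le2NN_+\Delta a=2\big(1+O(\delta^2+h^2)\big)\Delta a.\]
Using also $I\lesssim\Delta s$, we conclude that
\[|\omega F\Delta q|\le4Q+C(\eta\Delta s+c+c')+Chd.\]
The constant in the last term does not depend on $h_0$, so we may assume that this term is at most $d$. Substituting into \eqref{eq:chi} gives
\begin{equation}\label{eq:virial}
\Delta\chi\ge2\delta^2\Delta s-8Q-d-C\big(\eta\Delta s+c+c'+(\delta+\varphi)\Delta\omega\big).
\end{equation}

\emph{Step 2: a potential function.} Define
\[J=\Phi(z^*)-\tfrac12\omega F-\tfrac1{16}\chi+C_1K+C_2s(\rb^2+h^2).\]
Subtracting $1/16$ times \eqref{eq:virial} from \eqref{eq:descent} cancels $Q$. Choose $C_1$ large enough that Lemma~\ref{lem:cross} absorbs the terms $c+c'$. Since $\Delta(s\rb^2+\omega^2/s)\le\rb^2\Delta s+Ch\Delta\omega$, we get
\begin{equation}\label{eq:J1}
\Delta J\le-\tfrac18\delta^2\Delta s+C(\delta+\varphi)(\varphi\sigma+\Delta\omega).
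\end{equation}
By \eqref{eq:Phi} and \eqref{eq:absorb},
\[\Phi(z^*)=\tfrac12a\|x\|^2+\tfrac12b\|y\|^2+O(s\eta)=\tfrac14s\delta^2+O(s\eta).\]
The terms $\omega F$, $\chi$ and $K$ are $O(s\eta)$ as well. For $C_2$ large enough we therefore have both
\[J=\tfrac14s\delta^2+O(s\eta)\qquad\text{and}\qquad J\asymp s(\delta+\varphi)^2.\]
So \eqref{eq:J1} becomes
\begin{equation}\label{eq:J2}
\Delta J\le-\frac{J\Delta s}{2s}+C\sqrt{J/s}\,(\varphi\sigma+\Delta\omega).
\end{equation}

\emph{Step 3: summation.} Put $W=s^{1/4}\sqrt J\asymp s^{3/4}(\delta+\varphi)$. We have $\Delta(\sqrt s)\le\sqrt{s_+}\,\Delta s/(2s)$. At every time in $[t_0,t)$, \eqref{eq:J2} thus gives
\[\Delta W\le\frac{\Delta(W^2)}{2W}\le\frac{\sqrt{s_+}}{2W}\Big(\Delta J+\frac{J\Delta s}{2s}\Big)\le Cs^{-1/4}(\varphi\sigma+\Delta\omega).\]
Sum this inequality, and use $W_{t_0}\lesssim\omega_{t_0}^{3/4}$ and $\sum_\tau s_\tau^{-1/4}\sigma_\tau\lesssim s_t^{3/4}$.
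\end{proof}

\subsection{Proofs of the convergence bounds}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Here $\omega_t=1$ and $\rb=\rho$. The sum in Proposition~\ref{prop:damping} is $\sum_\tau s_\tau^{-5/4}\sigma_\tau\lesssim1$. Therefore
\[\delta_t\lesssim\psi_t:=\rho+(1+s_t)^{-3/4}.\]
This also holds when $t$ is not stable, since then $s_t\lesssim1$. For $t\le T+1$, Lemma~\ref{lem:growth} gives $s_t\lesssim1+\sqrt T\psi_t$.

If $\rho\ge(1+s_t)^{-3/4}$, then $s_t\psi_t\lesssim1+\rho^2\sqrt T$. Otherwise $1+s_t\lesssim T^{2/7}$, and $s_t\psi_t\lesssim(1+s_t)^{1/4}\lesssim T^{1/14}$. In both cases
\[s_t\delta_t\lesssim s_t\psi_t\lesssim\rho^2\sqrt T+T^{1/14}.\]
By Lemma~\ref{lem:crude} and $\rho\le\sqrt2D$, we have $R_t\lesssim1+\rho^2s_t\lesssim1+Ds_t\psi_t$. Statement 2 of Lemma~\ref{lem:energy} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weights}]
Here $\varepsilon=(\log T)/T$. All gaps are $O(1)$, so we may assume that $T$ is large. Let
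\[M=\max_{t\le T+1}\frac{\omega_t}{\sqrt{s_t+\omega_t}}.\]
At a stable time $\tau\le T+1$ we have $\omega_\tau\lesssim M\sqrt{s_\tau}$. Consider the bound of Proposition~\ref{prop:damping} at a stable time $t\le T+1$. Since $s_{t_0}\asymp\omega_{t_0}$, we have $\omega_{t_0}^{3/4}\lesssim Ms_t^{1/4}$. Also
\begin{gather*}
\sum_\tau s_\tau^{-1/4}h_\tau\sigma_\tau\lesssim M\sum_\tau s_\tau^{-3/4}\sigma_\tau\lesssim Ms_t^{1/4},\\
\sum_\tau s_\tau^{-1/4}\Delta\omega_\tau\lesssim\sum_\tau\sqrt{M/\omega_\tau}\,\Delta\omega_\tau\lesssim\sqrt{M\omega_t}\lesssim Ms_t^{1/4}.
\end{gather*}
Hence
\begin{equation}\label{eq:M}
\delta_t\lesssim\rb+\frac{M}{\sqrt{s_t+\omega_t}}\qquad(t\le T+1).
\end{equation}
This too holds when $t$ is not stable, since its last term is then at least $\omega_t/(s_t+\omega_t)\gtrsim1$.

Now let $t$ attain the maximum that defines $M$, and put $\psi=\rb+\omega_t/(s_t+\omega_t)$. Then $\delta_\tau\lesssim\psi$ for all $\tau\le t$ with $s_\tau\ge s_t/4$. This follows from \eqref{eq:M} if $s_t\ge\omega_t$, and from $\psi\ge1/2$ otherwise. Lemma~\ref{lem:growth} gives $s_t\lesssim\omega_t(1+\psi/\sqrt\varepsilon)$. If $\rb\le\omega_t/(s_t+\omega_t)$, then $s_t\psi\le2\omega_t$. Otherwise $\psi\le2\rb$. Together with Lemma~\ref{lem:crude}, both cases yield
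\[s_t\delta_t+R_t\lesssim\omega_t+s_t\psi\lesssim\omega_t\big(1+\rb^2/\sqrt\varepsilon\big).\]

By Lemma~\ref{lem:basic}, $s_{T+1}\lesssim\omega_{T+1}\sqrt T$. So $\omega_t\ge M^2\gtrsim\omega_{T+1}/\sqrt T\ge\sqrt T$. It follows that $t\ge2$ and
\[\sum_{\tau<t}\omega_\tau=\frac{\omega_t-\omega_1}{\lambda-1}\gtrsim\frac{\omega_t}{\varepsilon}.\]
Statement 1 of Lemma~\ref{lem:energy} gives $\gap(\bar x_{t-1},\bar y_{t-1})\lesssim\varepsilon+\rb^2\sqrt\varepsilon\lesssim\varepsilon+\rho^2\sqrt\varepsilon$.
\end{proof}

\section{Applications}

The number $\rho$ is small in three situations: the game is large and has a spread-out equilibrium, the cone is tall, or the origin is close to a solution. In this section $L$ and all distances refer to the normalization by the standard heights.

\subsection{Random matrix games}

On a simplex the standard height is $1$. If an equilibrium of an $n\times n$ game gives each action probability at most $m/n$, then $\rho^2\le2m/n$. The next corollary, proved in Appendix~\ref{app:random}, treats Gaussian payoffs, one of the distributions tested in~\cite{GK}.

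\begin{corollary}\label{cor:random}
Let $F(x,y)=\ip{x}{Ay}$ on two simplices, where $A\in\mathbb R^{n\times n}$ has independent standard normal entries and $n\ge2$. With probability $1-O(1/n)$, every equilibrium has $\rho^2\le128(\log n)/n$. On this event, for all $T$, unmodified \spcbap{} satisfies
\[\gap(\bar x_T,\bar y_T)\le C\|A\|_{\rm op}\left(\frac1{T^{13/14}}+\frac{\log n}{n\sqrt T}\right).\]
\end{corollary}

On the same event, Theorem~\ref{th:weights} gives $O(\|A\|_{\rm op}\log T/T)$ for $2\le T\le(n/\log n)^2$.

\subsection{Taller cones}

\begin{corollary}\label{cor:tall}
Run \spcbap{} for $T$ iterations, with both standard heights multiplied by $T^{1/6}$. On every bilinear problem,
\[\gap(\bar x_T,\bar y_T)\le CL\,T^{-2/3}.\]
On every smooth convex-concave problem the gap is at most $CL\Lambda T^{-2/3}$, where $\Lambda$ is the logarithmic factor of Theorem~\ref{th:smooth} for this run.
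\end{corollary}

\begin{proof}
Multiplying the heights by $\Gamma\ge1$ gives a normalized problem with $D=1/\Gamma$, $\rho\le\sqrt2/\Gamma$ and constant $\Gamma^2L$. Theorem~\ref{th:main} bounds the gap by
\[CL\left(\frac1{\Gamma\sqrt T}+\frac{\Gamma}{T^{13/14}}+\frac{\Gamma^2}{T}\right).\]
Theorem~\ref{th:smooth} gives the same expression with $5/6$ in place of $13/14$, times $\Lambda$. Take $\Gamma=T^{1/6}$.
\end{proof}

\subsection{A single restart}

Let $\mathcal Z^*$ be the set of saddle points, and suppose that
\begin{equation}\label{eq:eb}
\mathrm{dist}(z,\mathcal Z^*)^2\le H\gap(z)/L\qquad\text{for all }z\in\X\times\Y.
\end{equation}
For a bilinear problem over polytopes, Hoffman's error bound~\cite{Hoffman} bounds $\mathrm{dist}(z,\mathcal Z^*)$ by a problem-dependent multiple of $\gap(z)$. The domain is bounded, so \eqref{eq:eb} holds for some finite $H$. This includes all matrix games and all extensive-form games in sequence form.

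\begin{corollary}\label{cor:restart}
Consider a bilinear problem satisfying \eqref{eq:eb}, and let $T\ge2$. Run \spcbap{} for $T$ iterations. Move the origin to its output, double both heights, and run $T$ further iterations from zero aggregate payoffs.
\begin{enumerate}
\item If the second run uses \spcbap, its output has gap at most $CL(T^{-13/14}+H/T)$.
\item If it uses the weights of Theorem~\ref{th:weights}, its best average has gap at most $CL(\log T+H\sqrt{\log T})/T$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, the first output has gap $O(L/\sqrt T)$. By \eqref{eq:eb}, the second run has a saddle point with $\rho^2\lesssim H/\sqrt T$. The doubled heights are admissible, and the new normalized constant is at most $4L$. Apply Theorems~\ref{th:main} and~\ref{th:weights}.
\end{proof}

\section{Conclusion}

We have shown that the gain from alternation in \cbap{} improves its convergence rate. On bilinear problems, the $1/\sqrt T$ term of \spcbap{} carries the factor $\rho^2$, and the remaining term has exact exponent $13/14$. Payoff weights, the height of the cone and the choice of origin each give further acceleration without step sizes or predictions. It remains open whether the term $\rho^2/\sqrt T$ is attained, whether $2/3$ is the best worst-case exponent obtainable by changing the height alone, and whether the analysis extends to the counterfactual regret decomposition.

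\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{enumerate}
\item Since $\ip{v}{[x]}=0$, we have $\ip{p}{[x]}=c$ and $\ip pu=\alpha c$. Since $\ip{\nu}{u_+}=0$, we have $\ip{\nu}{p}=\alpha c$. Thus $\Delta(a^2)=\|p\|^2+2\alpha c$ and $\ip vp=\|p\|^2+\alpha c$. Finally, $2\ip vp-\|p\|^2\le\|v\|^2\le2\omega^2$.

If $u_+=0$, then $u=0$ and $p,c,I,r,\Delta x$ all vanish. In the next two statements we may thus assume that $u_+\neq0$.

\item We have
\[\alpha_+I=\ip{v}{u_+}=\ip vp=\Delta(a^2)-\alpha c=2a_+\Delta a-(\Delta a)^2-\alpha c,\]
which is the stated identity. By Statement 1, $\alpha_+I$ lies between $\Delta(a^2)/2$ and $\Delta(a^2)$. Since $a_+\Delta a\le\Delta(a^2)\le2a_+\Delta a$, the bounds on $I$ follow. As $I\ge0$, we get $r\le N_+\Delta a$.

\item The first identity restates $\ip{p}{[x]}=c$. The second follows from $\hat p=\alpha_+x_+-\alpha x$ and $\tilde p=\Delta\alpha$. The Cauchy--Schwarz inequality gives $\|\hat p-\tilde p\,x\|\le N\|p\|$.

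\item The bound on $k_t$ holds because $\nabla F$ is bounded and Lipschitz. Take squared norms in $p_t+j_t=\lambda p_{t-1}+k_t$. Inequality \eqref{eq:second} follows from
\[\ip{p_t}{j_t}=\alpha_tc_t-\lambda\ip{u_{t+1}}{\nu_{t-1}}\ge\alpha_tc_t.\]
For \eqref{eq:pk}, combine
\[\ip{p_{t-1}}{v_t}=-\alpha_{t-1}\omega_t\ip{f_t}{\Delta x_{t-1}},\qquad\ip{p_{t-1}}{v_{t-1}}=\alpha_tI_{t-1}\]
with $\lambda I_{t-1}=-\omega_t\ip{f_{t-1}}{\Delta x_{t-1}}$.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

We take $L=1$ and $\omega_t=1$. Lemmas~\ref{lem:basic}, \ref{lem:energy} and~\ref{lem:growth} do not require bilinearity. Since $a_{T+1}\le\sqrt{2T}$,
\begin{equation}\label{eq:logsum}
\sum_{t\le T}\frac{\|p_t\|^2}{a_{t+1}^2}\le\sum_{t\le T}\frac{\Delta(a_t^2)}{a_{t+1}^2}\le1+\log\frac{2T}{\mu^2}\lesssim\Lambda.
\end{equation}
The same holds for the second player, and so $\sum_{t\le T}\|\Delta z_t\|^2\lesssim\Lambda$.

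We next bound $\sum_{t\le T}r_t$. The times with $a_{t+1}\le4$ contribute at most $8$. At the remaining times we have $t\ge2$ and $a_t\ge1$. There, the terms $(\Delta a_t)^2/\alpha_{t+1}\lesssim\Delta a_t/a_{t+1}$ sum to $O(\Lambda)$. Moreover, \eqref{eq:second} gives
\[\frac{2\alpha_tc_t}{a_{t+1}}\le\frac{\|p_{t-1}\|^2}{a_t}-\frac{\|p_t\|^2}{a_{t+1}}+\frac{\|p_{t-1}\|^2}{a_t^2}+2\|k_t\|^2.\]
The first two terms on the right telescope to at most $2$. The others sum to $O(\Lambda)$, by \eqref{eq:logsum} and the bound on $k_t$. The second player is treated in the same way. Hence $R_{T+1}\lesssim\Lambda$.

Let $t\le T+1$. If $s_t$ exceeds a sufficiently large multiple of $\Lambda$, then Statement 4 of Lemma~\ref{lem:energy} gives $\min(\alpha_t,\beta_t)\asymp s_t$. Statement 3 then gives
\[\delta_t\lesssim\psi_t:=\rho+\sqrt{\Lambda/(1+s_t)}.\]
For smaller $s_t$ this bound is trivial. Lemma~\ref{lem:growth} yields $s_t\lesssim1+\sqrt T\psi_t$. If $\rho^2\ge\Lambda/(1+s_t)$, then $s_t\psi_t\lesssim1+\rho^2\sqrt T$. Otherwise $1+s_t\lesssim(T\Lambda)^{1/3}$ and $s_t\psi_t\lesssim T^{1/6}\Lambda^{2/3}$. Statement 2 of Lemma~\ref{lem:energy} completes the proof.\qed

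\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

In this appendix the constants may depend on the run. The first iteration gives $u_2=w_2=(1,-1)$. For $t\ge2$ we therefore have $a_t,b_t\ge\sqrt2$ and $\alpha_t,\beta_t\ge1$. Lemmas~\ref{lem:energy} and~\ref{lem:crude} give
\[a\asymp b\asymp s,\qquad\delta^2\lesssim1/s,\qquad|a-b|\lesssim\sqrt s.\]

\paragraph{The iterates tend to zero without reaching it}
Suppose that $z_{t+1}=0$. Then $v'_t=0$, so $y_t=0$. Then $v_t=0$, so $x_t=0$. Since $z_1\ne0$, it follows that $\delta_t>0$ for all $t$.

If $s_t\to\infty$, then $\delta_t\to0$ by the bounds above. If $s_t$ is bounded, then $p_t,p'_t\to0$ by Lemma~\ref{lem:basic}. In that case
\[|y_t|+|x_{t+1}|+I_t=\max_{x\in\X}\ip{v_t}{[x]}+\max_{y\in\Y}\ip{v'_t}{[y]}\le\sqrt2(\|p_t\|+\|p'_t\|)\]
shows again that $\delta_t\to0$.

\paragraph{The damping estimate is an equality}
For large $t$ the iterates are interior, so $\nu=\nu'=0$. Thus $p=y(x,-1)$ and $p'=x_+(-y,1)$. Lemma~\ref{lem:basic} gives $\Delta s\asymp(y^2+x_+^2)/s\asymp\delta^2/s$ and
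\begin{align*}
\Delta x&=-y/a+O(\delta/s^2),&\Delta a&=y^2/(2a)+O(\delta^2/s^2),\\
\Delta y&=x/b+O(\delta/s^2),&\Delta b&=x^2/(2b)+O(\delta^2/s^2).
\end{align*}
We use the notation of Proposition~\ref{prop:damping}. Up to errors $O(\delta^4/s^2)$,
\[\Delta\big(\Phi(0)-\tfrac12F\big)=-\tfrac12Q,\qquad q_+\Delta F=2\delta^2\Delta s-4Q,\qquad F\Delta q=-2x^2y^2\Big(\frac1a+\frac1b\Big)=-4Q.\]
Let $J^0=\Phi(0)-F/2-\chi/16$. By \eqref{eq:chi},
\[\Delta J^0=-\tfrac18\delta^2\Delta s\,\big(1+O(1/s)\big).\]
We have $\Phi(0)\ge\min(\alpha,\beta)\delta^2/3$, $|F|/2\le\delta^2/4$ and $|\chi|\le\delta^4$. So $J^0\asymp s\delta^2$ for large $t$. In addition, $J^0=\frac14s\delta^2(1+O(s^{-1/2}))$. Since $\Delta s/s\to0$, these estimates imply
\[\Delta\log J^0=-\tfrac12\Delta\log s+O(s^{-3/2}\Delta s).\]
The errors are summable. Hence $J^0\asymp s^{-1/2}$ and $\delta\asymp s^{-3/4}$. It follows that $\Delta s\asymp s^{-5/2}$, and so $s_t\asymp t^{2/7}$. We conclude that
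\begin{equation}\label{eq:114}
\|(\alpha_tx_t,\beta_ty_t)\|\asymp t^{1/14}.
\end{equation}

\paragraph{The gap}
For this problem $\gap(x,y)=|x|+|y|$. Suppose that $\gap(\bar x_T,\bar y_T)=o(T^{-13/14})$. Then $\sum_{t\le T}t\,(x_{t+1},y_t)=o(T^{15/14})$, and summation by parts gives $\sum_{t\le T}(x_{t+1},y_t)=o(T^{1/14})$. For large $t$ we have $\Delta(\alpha_tx_t)=-y_t$ and $\Delta(\beta_ty_t)=x_{t+1}$. This contradicts \eqref{eq:114}.\qed

\section{Proof of Corollary~\ref{cor:random}}\label{app:random}

We use Gordon's Gaussian min-max inequality in the form given in~\cite{TOH}. Let $g,g'$ be independent standard Gaussian vectors. For compact sets $S_1,S_2$, a continuous function $\zeta$ and a real number $\ell$,
\[\Pr\Big(\min_{x\in S_1}\max_{y\in S_2}\ \ip{x}{Ay}+\zeta(x,y)<\ell\Big)\le2\Pr\Big(\min_{x\in S_1}\max_{y\in S_2}\ \|x\|\ip gy+\|y\|\ip{g'}x+\zeta(x,y)\le\ell\Big).\]
Let $S_1$ be the simplex and let $S_2$ be the set of nonnegative unit vectors. Take $\zeta(x,y)=-\sqrt n\|x\|/2$ and $\ell=-2\sqrt{\log n}$.

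By Chebyshev's inequality, the positive part of $g$ has norm at least $\sqrt n/2$ with probability $1-O(1/n)$. By a union bound, $\min_ig'_i>\ell$ with probability at least $1-1/n$. The right side above is therefore $O(1/n)$. So with probability $1-O(1/n)$,
\[\max_{y\in S_2}\ip{x}{Ay}\ge\tfrac12\sqrt n\,\|x\|-2\sqrt{\log n}\qquad\text{for all }x\in S_1.\]

The value of the game is at most the largest column mean of $A$. This mean is at most $2\sqrt{(\log n)/n}$ with probability at least $1-1/n$. On that event the same bound holds for every entry of $A^\top x^*$, for every optimal $x^*$. Hence $\max_{y\in S_2}\ip{x^*}{Ay}\le2\sqrt{\log n}$, and so $\|x^*\|\le8\sqrt{(\log n)/n}$.

The same argument applied to $-A^\top$ bounds $\|y^*\|$. Finally, apply Theorem~\ref{th:main} with $D=1$ and $L=\sqrt2\|A\|_{\rm op}$.\qed

\end{document}
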